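# SUPEREXPONENTIAL SAMPLE SIZES IN THE STRONG LAW FOR MUTUAL NEAREST NEIGHBORS OF LOG-CONCAVE SAMPLES

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be i.i.d. with a log-concave density $f$ on $\mathbf R^d$, equipped with any norm. The fraction of the first $n$ points that are the nearest neighbor of their own nearest neighbor is known to have an almost sure limit not depending on $f$. Let $N(\varepsilon)$ be the last $n$ at which it differs from this limit by more than $\varepsilon$. We show that for small fixed $\varepsilon$, with probability tending to one as $d\to\infty$, $N(\varepsilon)^{1/d}$ lies between $S/(3\sqrt\varepsilon)$ and $S/\varepsilon$, where $S$ is a normalized surface area of $f$ relative to the norm. In the same sense, $N(\varepsilon)\ge((1-\delta)d/(8\varepsilon))^{d/2}$ for all log-concave densities and all norms once $\varepsilon$ is small in terms of $\delta$. Normal samples show that the constant 8 is best possible. Without a restriction on the density, the superexponential lower bound fails.

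*AMS 2020 subject classifications.* Primary 60F15, 60D05; secondary 52A23.

*Key words and phrases.* Mutual nearest neighbors, last exit time, log-concave density, surface area, high dimension, Young's inequality.

## 1. Introduction.

Let $X_1,X_2,\dots$ be i.i.d. points with density $f$ in a normed space $(\mathbf R^d,\|\cdot\|)$. Two of the first $n$ points form a *mutual pair* if each is strictly closer to the other than to any third one. Let $R_n$ be the number of points in mutual pairs. This statistic arose in ecology and psychology [Clark and Evans (1955), Schwarz and Tversky (1980)]. It is twice the number of components of the nearest neighbor graph, and it enters the variance of the nearest neighbor two-sample test [Henze (1988)].

Building on Henze (1987), Henze and Voigt [(1992), Theorem 3.1] proved that if $f$ is continuous a.e., then $R_n/n\to q_\infty$ a.s., where $q_\infty$ depends only on the normed space. Since the limit is free of $f$, it can be compared with data, provided that one knows how large the sample must be. We therefore study
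$$N(\varepsilon)=\sup\{n\ge2:\ |R_n/n-q_\infty|>\varepsilon\}.$$

Earlier work shows that the dimension matters. Schilling (1986) found that the Euclidean limit tends to $1/2$ as $d\to\infty$. Newman, Rinott and Tversky (1983) observed that the limits in $n$ and $d$ do not commute for nearest neighbor counts. The closest result is that of Chen [(2026), Theorem 2]: for standard normal samples and the Euclidean norm, $R_n/n\to0$ when $d/\log n$ has a positive finite limit. We know of no published result that locates the transition between 0 and $1/2$, or that determines the order of $\log N(\varepsilon)$ for a general class of densities.

We determine $N(\varepsilon)^{1/d}$ up to factors depending only on $\varepsilon$, for all log-concave densities and all norms, when $\varepsilon$ is small and fixed and $d\to\infty$ (Theorem 2.8). The answer is a surface area $S$. No independence of coordinates, smoothness or isotropy is assumed, and the norm need not be related to the density. In the same regime we show that *every* log-concave density, under *every* norm, needs at least about $(d/(8\varepsilon))^{d/2}$ observations. The normal law with the Euclidean norm attains this bound as $\varepsilon\to0$, and for it we find the whole transition curve (Theorem 3.1).

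The proof writes the bias of $R_n/n$ as an energy of a smoothed version of $f$. This energy gives no weight to places where $f$ vanishes, so it could conceivably miss a jump of $f$. The main step (Lemma 2.6) excludes this. The constant 8 then comes from the sharp form of Young's inequality, used in the spirit of Lieb's (1978) derivation of the entropy power inequality. Surface area plays a related role for the ball walk in Kannan, Lovász and Simonovits (1997).

We shall use the following known results.

**LEMMA 1.1.** *Let $X$ have a log-concave density $f$ on $\mathbf R^d$.*

(a) [Prékopa (1973)] *Marginals and convolutions of log-concave functions are log-concave. In particular, $u\mapsto P(\chi(X)>u)$ is log-concave for every concave $\chi:\mathbf R^d\to[-\infty,\infty)$.*

(b) [See Fradelizi, Madiman and Wang (2016)] $\operatorname{Var}(\log f(X))\le d$.

(c) [Lovász and Simonovits (1993), Guédon (1999)] *If $A=-A$ is convex and $u\ge1$, then $P(X\notin uA)\le P(X\notin A)^{(u+1)/2}$.*

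**LEMMA 1.2** [Beckner (1975), Brascamp and Lieb (1976)]. *Let $p_1,p_2,p_3>1$ with $\sum1/p_i=2$, and put $C_p^2=p^{1/p}/(p')^{1/p'}$, where $1/p+1/p'=1$. For nonnegative functions on $\mathbf R^d$,*
$$\iint F_1(x)F_2(y)F_3(x-y)\,dx\,dy\le\prod_{i=1}^3C_{p_i}^d\|F_i\|_{p_i}.$$

## 2. Main result.

Unless stated otherwise, $f$ is log-concave and upper semicontinuous. Let $\mu$ be its law, $H=-\int f\log f$ its entropy, and $q_n=E[R_n/n]$. Multiplying the norm by a constant does not change $R_n$, so we normalize its unit ball $K$ by
$$\operatorname{vol}(K)=e^H.$$
Throughout, $X\sim\mu$, the vectors $Z,Z'$ are uniform on $K$, all three are independent, and $\Theta=Z/\|Z\|$. We write $|\cdot|$ for Euclidean length and $C$ for absolute constants.

The total variation of $f$ in direction $z$ is
$$V(z)=\lim_{s\downarrow0}\frac1s\int|f(x+sz)-f(x)|\,dx=2|z|\int_{z^\perp}\max_sf(p+sz)\,dp,\tag{2.1}$$
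since $f$ is unimodal on lines. It is a norm in $z$. Define
$$S=E\,V(Z).$$
For smooth $f$, $S=E\int|\langle\nabla f(x),Z\rangle|\,dx$. It is unchanged when one invertible linear map is applied to both the data and the unit ball.

Lemma 1.1(c), applied to $Z$ and $\{V\le2S\}$, gives $E\,V(Z)^3\le CS^3$. By Fubini's theorem, for any interval $I$,
$$\int\sup_{s,s'\in I}|f(x+sz)-f(x+s'z)|\,dx\le|I|\,V(z).\tag{2.2}$$

As $d\to\infty$, all $o(1)$ terms are uniform in the density and the norm. The first lemma is the slow change argument of Henze and Voigt, with an exponential inequality in place of their variance bound.

**LEMMA 2.1.** *Uniformly over all densities and norms, $\sup_{n\ge10^d}|R_n/n-q_n|\to0$ in probability as $d\to\infty$.*

PROOF. A new point, say at the origin, creates at most one mutual pair. From each pair that it destroys, select a member which is at least as close to the origin as to its partner. Two selected points with $\|y_1\|\ge\|y_2\|$ satisfy
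$$\|y_1\|<\|y_1-y_2\|\le\|y_1\|-\|y_2\|+\|y_2\|\,\Big\|\frac{y_1}{\|y_1\|}-\frac{y_2}{\|y_2\|}\Big\|.$$
Their directions are therefore more than 1 apart, and comparing volumes shows that there are at most $3^d$ of them. Hence replacing a point changes $R_n$ by at most $4\cdot3^d$. McDiarmid's (1989) inequality gives
$$P(|R_n/n-q_n|>\delta)\le2\exp\{-n\delta^2/(8\cdot9^d)\}.$$
Now sum over $n\ge10^d$. □

Put
$$\Delta(s)=E\int\big(\sqrt{f(x+sZ)}-\sqrt{f(x)}\big)^2dx.$$
Part (a) of the next lemma follows Arias-de-Reyna, Ball and Villa (1998).

**LEMMA 2.2.** (a) $P(\|Z'-\Theta\|\le1)\le2(0.93)^d$.

(b) *If $d\to\infty$ and $s^2d\to b\in(0,\infty)$, then $\liminf\Delta(s)\ge2(1-e^{-b/8})$.*

(c) *$S\ge0.4\sqrt d$ for all $d$ larger than an absolute constant.*

PROOF. (a) We have $P(\|Z\|<0.9)=0.9^d$. Lemma 1.2 with all $p_i=3/2$ gives
$$P(\|Z'-Z\|\le1.1)\le(\sqrt3/2)^d(1.1)^{2d/3}\le0.93^d.$$

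(b) The set $A=\{f\ge\exp(-H-d^{3/4})\}$ has volume at most $\exp(H+d^{3/4})$, and $\mu(A^c)\le d^{-1/2}$ by Lemma 1.1(b). Let $F=\sqrt f\,1_A$ and let $u$ be the uniform density on $sK$. Then
$$1-\Delta(s)/2\le\iint F(x)F(y)u(x-y)\,dx\,dy+2d^{-1/4}.$$
Apply Lemma 1.2 with $1/p_1=1/p_2=\frac12+a$ and $1/p_3=1-2a$. Here $\|F\|_{p_1}\le\operatorname{vol}(A)^a$ and $\|u\|_{p_3}=(s^de^H)^{-2a}$. Moreover,
$$\log C_{p_1}^2=2a(\log2-1)+O(a^2),\qquad\log C_{p_3}=a+a\log(2a)+O(a^2).$$
The logarithm of the double integral is thus at most
$$da\{\log(8a/s^2)-1\}+O(da^2)+2ad^{3/4}.$$
For $a=s^2/8$ this tends to $-b/8$.

(c) By (2.2), $\Delta(s)\le sS$. Take $s=\sqrt{8/d}$ in (b). □

**LEMMA 2.3.** *Fix $\theta,T>0$. The random variables $\xi$ which are log-concave functions of a log-concave random vector, and which satisfy $P(\xi>1)\ge\theta$ and $E\xi\le T$, form a uniformly integrable family.*

PROOF. The function $k(u)=e^uP(\xi>e^u)$ is log-concave, has integral $E\xi$, and satisfies $\theta\le k(0)\le1$. For $u_0=2T/\theta$ we have $k(u_0)\le k(0)/2$, as otherwise its integral over $[0,u_0]$ would exceed $T$. So $k(u)\le2^{-u/u_0}$ for $u\ge u_0$. Finally, $E(\xi-e^v)_+=\int_v^\infty k$. □

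For $\rho>0$, let $g(x)=Ef(x+\rho Z)$. This is a log-concave density, positive wherever $f$ is. Writing $y=x+\rho Z$, define
$$D=\frac12-E\int\frac{f(x)f(y)}{g(x)+g(y)}\,dx=\frac14E\int\frac{f(x)f(y)}{g(x)g(y)}\,\frac{(g(x)-g(y))^2}{g(x)+g(y)}\,dx.\tag{2.3}$$
The integrands are zero where $f(x)f(y)=0$. The two expressions agree because both $f(x)f(y)/g(x)$ and $f(x)f(y)/g(y)$ have total integral 1. Also put
$$\beta_\theta=\mu\{x:\ P(f(x+\rho Z)>\theta f(x))<\theta\},\qquad\beta=\beta_{1/4}.$$

**LEMMA 2.4.** *Fix $A<\infty$ and $\theta\in(0,1)$, and let $\rho=n^{-1/d}$. As $d\to\infty$, uniformly over all $n$ with $\rho S\le A$,*
$$\big|\tfrac12-q_n-D\big|\le\beta_\theta+o(1).$$

PROOF. By Lemma 2.2(c), $n\to\infty$. For $v>0$ set
$$s_v=\rho\,\{v/(f(X)e^H)\}^{1/d},\qquad Y_v=X+s_v\Theta.$$
Let $B_v$ and $B_v'$ be the balls of radius $s_v$ about $X$ and $Y_v$, and put
$$J_v=\frac{n-1}n\frac{f(Y_v)}{f(X)}(1-\mu(B_v))^{n-2},\qquad U_v=\Big(\frac{1-\mu(B_v\cup B_v')}{1-\mu(B_v)}\Big)^{n-2},$$
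with $0/0=0$. Integrating over the position of the nearest neighbor of $X$ in polar coordinates gives
$$E\Big[\int_0^\infty J_v\,dv\,\Big|\,X\Big]=1,\qquad q_n=E\int_0^\infty J_vU_v\,dv.$$

For comparison, let $Y=X+\rho Z$ and
$$F=\frac{f(Y)}{f(X)},\quad a=\frac{g(X)}{f(X)},\quad a'=\frac{g(Y)}{f(X)},\quad J_v^\circ=Fe^{-av},\quad U_v^\circ=e^{-a'v}.$$
Each of $F,a,a'$ has mean at most 1, and $E[F|X]=a$. Therefore
$$E\Big[\int_0^\infty J^\circ_v\,dv\,\Big|\,X\Big]=1,\qquad\frac12-D=E\frac F{a+a'}=E\int_0^\infty J_v^\circ U_v^\circ\,dv.\tag{2.4}$$

The event $G_0=\{|\log f(X)+H|\le d^{3/4}\}$ has probability at least $1-d^{-1/2}$. On $G_0$, for $v$ in a fixed compact subset of $(0,\infty)$ and large $d$, we have $|s_v-\rho|\le2\rho d^{-1/4}$. With $E'$ denoting integration over $Z'$,
$$\begin{aligned}n\mu(B_v)&=v\,E'f(X+s_vZ')/f(X),\\ n\mu(B_v')&=v\,E'f(X+s_v(\Theta+Z'))/f(X),\\ n\mu(B_v\cap B_v')&=v\,E'[f(X+s_vZ');\ \|Z'-\Theta\|\le1]/f(X).\end{aligned}$$

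When we take expectations, the factor $1/f(X)$ cancels the density of $X$. Since $\|Z\|$ is independent of $\Theta$ and has mean $d/(d+1)$, we have $EV(\Theta)\le2S$ and $EV(\Theta-Z)=S/d$. By (2.2), replacing $s_v$ by $\rho$, and then $\Theta$ by $Z$, in the arguments of $f$ costs $O(Ad^{-1/4})$ in $L^1(G_0)$. Together with Lemma 2.2(a), this shows that
$$\frac{f(Y_v)}{f(X)}-F,\quad n\mu(B_v)-av,\quad n\mu(B'_v)-a'v,\quad n\mu(B_v\cap B_v')\tag{2.5}$$
all tend to zero in $L^1(G_0)$, locally uniformly in $v$.

Fix $T$ and consider the $X$-measurable event
$$G=G_0\cap\{P(F>\theta|X)\ge\theta\}\cap\{a\le T\}.$$
Then $P(G^c)\le d^{-1/2}+\beta_\theta+1/T$, and $\theta^2\le a\le T$ on $G$. From (2.5) and $E[F|X]\le T$ we get $E[|J_v-J_v^\circ|;G]\to0$, locally uniformly in $v$. Both $J$ and $J^\circ$ have mass $P(G)$ on $G\times(0,\infty)$, and the mass of $J^\circ$ is tight in $v$. Hence $J-J^\circ\to0$ in $L^1(G\times(0,\infty))$.

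Also $U_v-U^\circ_v\to0$ in probability by (2.5), and $F1_G$ is uniformly integrable by Lemma 2.3, applied conditionally on $X$. Since $U_v,U_v^\circ\in[0,1]$, it follows that
$$E\Big[\int_0^\infty|J_vU_v-J_v^\circ U_v^\circ|\,dv;\ G\Big]\to0.$$
The contributions of $G^c$ to $q_n$ and to $\frac12-D$ both lie in $[0,P(G^c)]$. Let $T\to\infty$. □

To estimate $D$ and $\beta$ we restrict $f$ and $g$ to a random line. Put
$$r=\rho S,\qquad\zeta=Z/S,$$
so that $EV(\zeta)=1$ and $g(x)=Ef(x+r\zeta)$. A line is a pair $(z,p)$ with $p\in z^\perp$. Let $\Lambda(dz,dp)=P(\zeta\in dz)|z|\,dp$, so that $P(\zeta\in dz)\,dx=\Lambda(dz,dp)\,ds$ for $x=p+sz$. If $M$ is the maximum of $f$ on the line, then $\Pi=2M\Lambda$ is a probability measure by (2.1). Under $\Pi$, the direction has law $V(z)P(\zeta\in dz)$.

Let $x_0$ be the first point of the line at which $f=M$, and define
$$\varphi(s)=f(x_0+sz)/M,\qquad\gamma(s)=g(x_0+sz)/M,\qquad\ell=\int\varphi,$$
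$$\mathcal E=\frac1{r^2}\int\frac{\varphi(s)\varphi(s+r)}{\gamma(s)\gamma(s+r)}\,\frac{(\gamma(s+r)-\gamma(s))^2}{\gamma(s+r)+\gamma(s)}\,ds.$$
By (2.2) and (2.3),
$$E_\Pi\ell=2,\qquad E_\Pi\|\gamma-\varphi\|_1\le2r,\qquad E_\Pi\mathcal E=8D/r^2.\tag{2.6}$$

We adjoin to $\Pi$ an independent uniform variable $\tau$ on $(0,1)$, which represents the level $t=\tau M$. Let $\Omega$ be the measure $dx\,dt\,P(\zeta\in dz)$ on $\{0<t<f(x)\}$. In line coordinates,
$$\Omega=\tfrac12\,1\{\varphi(s)>\tau\}\,d\Pi\,ds.\tag{2.7}$$

**LEMMA 2.5.** *In every dimension, $0\le D\le r/2$, $\beta\le Cr^2$, and $\Pi(\ell\le s)\le Cs$ for all $s>0$. For $s>2r$,*
$$\beta/r^2\le16\,\Pi(\ell\le2s)/s+Cs.\tag{2.8}$$

PROOF. Let $m=\min(f(x),f(y))$. The first integrand in (2.3) is at least $m-(g(x)+g(y))/4$, and $E\int m\ge1-r/2$. Thus $D\le r/2$. The second expression in (2.3) shows that $D\ge0$.

Let $\lambda$ be the length of $\{\varphi>\tau/2\}$. For $u\ge1$, log-concavity shows that $\{\varphi>2^{-u}\}$ is at most $u$ times as long as $\{\varphi>1/2\}$. Integration over levels and Markov's inequality give
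$$\ell/2\le\lambda\le2\ell/\tau.\tag{2.9}$$

Given $z$, the pair $(p,u)$ with $u=\log(\tau M)$ has density proportional to $e^u$ on the convex set $\{u<\log M(p)\}$. On this set $\lambda$ is concave, being a chord length of the convex set $\{(x,u):\log f(x)>u-\log2\}$. Hence $\Psi(s)=\Pi(\lambda>s\,|\,z)$ is log-concave. Also $\Psi(0)=1$ and
$$\int_0^\infty\Psi\ge E_\Pi[\ell\,|\,z]=2/V(z).$$
If $\Psi(s)=e^{-as}$, log-concavity bounds this integral by $s+1/a$. So $a\le V(z)$ when $s\le1/V(z)$, and in all cases
$$1-\Psi(s)\le sV(z).\tag{2.10}$$
Consequently $\Pi(\lambda\le s)\le sEV(\zeta)^2\le Cs$. By (2.9), $\Pi(\ell\le s)\le2\Pi(\lambda\le4s)\le Cs$.

If $x$ is counted in $\beta$, then with probability at least $1/2$ both values $f(x\pm r\zeta)$ are at most $f(x)/4$. In that case $\lambda\le2r$ for every level $t\in(f(x)/2,f(x))$. By (2.7),
$$\beta\le4\,\Omega(\lambda\le2r)\le4r\,\Pi(\lambda\le2r)\le Cr^2.$$

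Finally let $s>2r$. If $sV(z)\le1/2$, then $\Psi(s)\ge1/2$, and log-concavity gives
$$1-\Psi(2r)\le-\frac{2r}s\log\Psi(s)\le\frac{4r}s(1-\Psi(s)).$$
For the other directions use (2.10). We obtain
$$\beta/r^2\le16\,\Pi(\lambda\le s)/s+8E[V(\zeta)^2;\ V(\zeta)>1/(2s)].$$
Now (2.8) follows from (2.9) and $EV(\zeta)^3\le C$. □

**LEMMA 2.6.** *Consider any sequence of dimensions, log-concave densities, norms and radii along which $r=\rho S\to0$.*

(a) *If $D/r^2\to\alpha<\infty$, then $\alpha\ge1/8$, $\beta=o(r^2)$, and*
$$\limsup\Delta(\kappa/S)\le2\alpha\kappa^2\quad\text{for each }\kappa>0.$$

(b) *If each density is uniform on a convex body, then $\liminf D/r>0$.*

PROOF. For (b), suppose to the contrary that $D/r\to0$ along a subsequence. We treat both cases together, pass to further subsequences as needed, and suppress the index.

*Step 1: A limiting profile.* We have $\varphi(0)=\max\varphi=1$, and log-concavity gives $\varphi(s)\le e^{1-|s|/\ell}$. Both $\ell$ and $1/\ell$ are tight, by (2.6) and Lemma 2.5. Helly's theorem now shows that $\varphi$ is tight in $L^1(\mathbf R)$.

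By (2.6) and Skorokhod's representation, we may assume that almost surely $\varphi$ and $\gamma$ converge in $L^1$ to the same random log-concave function $\psi$, with $\ell_\infty=\int\psi\in(0,\infty)$. In case (a) we may also assume that $\mathcal E\to\mathcal E_\infty$, where $E\mathcal E_\infty\le8\alpha$. In case (b) we may assume that $r\mathcal E\to0$ and that $\|\gamma-\varphi\|_1/r$ has a finite limit.

Let $I$ be the interior of the support of $\psi$. By concavity of the logarithms, $\varphi$ and $\gamma$ converge locally uniformly on $I$ and pointwise outside its closure, and $\gamma$ stays bounded on bounded sets. The inequality $\varphi(us)\ge\varphi(s)^u$ for $0<u<1$ shows that $\sup\psi=1$.

*Step 2: The value of $\gamma$ at the edge of a level set.* Let $a$ and $a_\infty$ be the left endpoints of $\{\varphi>\tau\}$ and $\{\psi>\tau\}$. Then $a\to a_\infty$. Put $h=\psi(a_\infty+)\in[\tau,1]$. Let $v$ be a further independent uniform variable on $(0,1)$, and let $s_*=a+vr$. Since $\varphi$ increases up to 0 and is at most 1, almost surely
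$$\min\{\varphi(s_*),\varphi(s_*+r)\}>\tau\ \text{ eventually},\qquad\limsup\varphi(s_*\pm r)\le h.\tag{2.11}$$
We claim that
$$\gamma(s_*)\to h\quad\text{in probability}.\tag{2.12}$$

Condition on everything except $v$. Choose $\kappa\in(0,1)$ so that $a_\infty+\kappa$ is interior to $\{\psi>\tau\}$. On $(a,a+\kappa+r)$ we eventually have $\varphi>\tau$, and $\gamma$ is bounded there. For $m\le\kappa/r$, telescoping and the Cauchy–Schwarz inequality give
$$\int_0^1\{\gamma(s_*+mr)-\gamma(s_*)\}^2dv\le\frac mr\int_a^{a+mr}\{\gamma(s+r)-\gamma(s)\}^2ds\le C'mr\,\mathcal E,\tag{2.13}$$
where the finite random constant $C'$ does not depend on $m$, $\kappa$ or the index.

In case (a), take $m=\lfloor\kappa/r\rfloor$. Then $\gamma(s_*+mr)\to\psi(a_\infty+\kappa)$, and letting $\kappa\downarrow0$ proves (2.12).

In case (b), $\varphi$ and $\psi$ are indicators of intervals, so $h=1$. The right side of (2.13) tends to zero for each fixed $m$. For fixed $k$, eventually
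$$\frac1k\sum_{m=0}^{k-1}\int_0^1|\gamma(s_*+mr)-1|\,dv\le\frac{\|\gamma-\varphi\|_1}{kr}.$$
Letting $k\to\infty$ again gives (2.12).

*Step 3: The profile has no jumps.* Put $x=x_0+s_*z$ and $t=\tau M$. By (2.7), the restriction of $\Omega$ to $\{f(x-rz)\le t\}$ is $r/2$ times the law of $(x,t,z)$ restricted to the event $\{\varphi(s_*)>\tau\}$. That event has probability tending to 1. Define
$$L=\{\min_\pm f(x\pm rz)\le t\},\qquad L'=L\cap\{t<\max_\pm f(x\pm rz)\le1.1\,g(x)\}.$$
By (2.11), (2.12) and the symmetry of $\zeta$,
$$\Omega(L)\le r,\qquad\Omega(L\setminus L')=o(r).\tag{2.14}$$

Fix $T>5$. By Lemma 2.3 with $\theta=1/3$, there is $\delta\in(0,1/6)$ such that each variable of that lemma has integral at most $1/10$ over any event of probability at most $2\delta$. Call a pair $(x,t)$ *good* if $P((x,t,\zeta)\in L')\ge1-2\delta$.

For a good pair, let $\xi=f(x+r\zeta)/t$, so that $E\xi=g(x)/t$. By symmetry,
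$$P(\xi\le1)\ge\tfrac13,\qquad P(\xi>1)\ge\tfrac13,\qquad P(\xi>1.1\,E\xi)\le2\delta.$$
If $E\xi\le T$, it follows that $E\xi\le1+\frac23(1.1)E\xi+\frac1{10}$, whence $E\xi<5$. Thus
$$g(x)/t\notin(5,T)\quad\text{for every good pair.}\tag{2.15}$$

We next show that most pairs very near the edge are good. Let $\pi(x,t)=P((x,t,\zeta)\in L)$. By (2.14) and Markov's inequality, the pairs with $\pi>1-\delta$ that are not good have Lebesgue measure $o(r)$. For pairs with $\pi\le1-\delta$, apply Lemma 1.1(c) to the symmetric convex set $\{z:\min_\pm f(x\pm rz)>t\}$. For $u\ge1$ it gives
$$P(f(x-r\zeta/u)\le t)\le\pi(x,t)(1-\delta)^{(u-1)/2}.$$
Now $\iint\pi\,dx\,dt\le r$, and $v<1/u$ implies $f(x-rz/u)\le t$. Hence
$$P(v<1/u\text{ and }(x,t)\text{ is not good})\le2(1-\delta)^{(u-1)/2}+o(1).$$

By (2.12), $g(x)/t=\gamma(s_*)/\tau$ converges in law, jointly with $v$, to $h/\tau$, which is independent of $v$. So (2.15) yields
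$$u^{-1}P(5<h/\tau<T)\le2(1-\delta)^{(u-1)/2}.$$
Letting $u\to\infty$ and then $T\to\infty$, we find that $h\le5\tau$ a.s.

If $\psi$ had a jump of height $h_0>0$ at the left end of $I$, then $h$ would equal $h_0$ for all $\tau<h_0$. So almost surely there is no such jump. The same argument applies at the right end, and $\psi$ is a.s. continuous on $\mathbf R$. In case (b) this is a contradiction, which proves (b).

*Step 4: Conclusion of (a).* Since $\log\gamma$ is concave, $(\gamma(s+r)-\gamma(s))/r\to\psi'(s)$ at each point of $I$ where $\psi$ is differentiable. Fatou's lemma gives
$$\mathcal I:=\int_I\psi'^2/\psi\le2\mathcal E_\infty,\qquad E\mathcal I\le16\alpha.$$
By Step 3, $\psi$ and $\sqrt\psi$ are absolutely continuous on $\mathbf R$. Hence $4=(\int|\psi'|)^2\le\ell_\infty\mathcal I$, and so $E[1/\ell_\infty]\le4\alpha$. As $E\ell_\infty\le2$, Jensen's inequality gives $\alpha\ge1/8$.

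The finiteness of $E[1/\ell_\infty]$ also gives $P(\ell_\infty\le2s)=o(s)$ as $s\downarrow0$. By (2.8), $\beta=o(r^2)$.

Finally,
$$\Delta(\kappa/S)=\tfrac12E_\Pi\int\big(\sqrt{\varphi(s+\kappa)}-\sqrt{\varphi(s)}\big)^2ds,$$
and the inner integral is at most $2\kappa$. By bounded convergence we may replace $\varphi$ by $\psi$ in the limit. For $\psi$ the inner integral is at most $\kappa^2\mathcal I/4$, which proves the last assertion. □

These lemmas give two-sided bounds for the bias.

**THEOREM 2.7.** *There is an absolute constant $c>0$ with the following property. For each $\delta\in(0,1)$ there is $\eta>0$ such that, as $d\to\infty$, uniformly over all log-concave densities, all norms and all $n\ge(S/\eta)^d$,*
$$\frac{1-\delta}8\max(d,S^2)\,n^{-2/d}-o(1)\le q_\infty-q_n\le\frac{1+\delta}2\,S\,n^{-1/d}+o(1).$$
*For uniform densities on convex bodies, also $q_\infty-q_n\ge cSn^{-1/d}-o(1)$. Moreover, $q_\infty=\frac12+o(1)$.*

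PROOF. Let $\rho=n^{-1/d}$. Letting $n\to\infty$ in Lemma 2.4 and using Lemma 2.5, we get $q_\infty=\frac12+o(1)$. The same lemmas give the upper bound.

For the first lower bound it suffices to show that
$$D-\beta\ge\tfrac18(1-\delta)\,r^2\max(1,d/S^2)$$
whenever $r$ is small enough and $d$ is large enough. Suppose this fails along a sequence with $r\to0$ and $d\to\infty$. By Lemmas 2.2(c) and 2.5, we may assume that $d/S^2\to a<\infty$ and $D/r^2\to\alpha<\infty$. Lemma 2.6(a) gives $\beta=o(r^2)$, so
$$\alpha\le(1-\delta)\max(1,a)/8.$$
However, the same lemma gives $\alpha\ge1/8$. If $a>0$, it combines with Lemma 2.2(b) to give $1-e^{-a\kappa^2/8}\le\alpha\kappa^2$ for all $\kappa>0$, whence $\alpha\ge a/8$. This is a contradiction.

For convex bodies, Lemma 2.6(b) gives an absolute $c>0$ such that $D\ge2cr$ for all sufficiently small $r$. Since $\beta\le Cr^2$, the remaining bound follows. □

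Our main theorem transfers these bounds to the sample path.

**THEOREM 2.8.** *There are absolute constants $\varepsilon_0,c_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, the following statements hold with probability tending to one as $d\to\infty$, uniformly over all log-concave densities and all norms.*

(a) *We have*
$$\Big(\frac S{3\sqrt\varepsilon}\Big)^d\le N(\varepsilon)\le\Big(\frac S\varepsilon\Big)^d.$$

(b) *If $\delta\in(0,1)$ is fixed and $\varepsilon$ is smaller than a positive number depending only on $\delta$, then*
$$N(\varepsilon)\ge\Big(\frac{(1-\delta)\,d}{8\varepsilon}\Big)^{d/2}.$$

(c) *If $f$ is uniform on a convex body, then $N(\varepsilon)\ge(c_0S/\varepsilon)^d$.*

PROOF. By Lemma 2.2(c), all sample sizes used below eventually exceed $10^d$. Lemma 2.1 therefore lets us replace $R_n/n$ by $q_n$, simultaneously for all of them.

(a) Apply Theorem 2.7 with $\delta=0.1$, and take $\varepsilon_0$ small. For all $n\ge(S/\varepsilon)^d$ we get $|q_\infty-q_n|\le0.55\,\varepsilon+o(1)$. For $n=\lceil(S/(3\sqrt\varepsilon))^d\rceil$ we get $q_\infty-q_n\ge(8.1/8)\varepsilon-o(1)$.

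(b) If $S^2\ge9d/8$, the assertion follows from (a). Otherwise take $n=\lceil((1-\delta)d/(8\varepsilon))^{d/2}\rceil$, so that $Sn^{-1/d}\le3\sqrt{\varepsilon/(1-\delta)}$. For small $\varepsilon$, Theorem 2.7 applies with $\delta/2$ and gives
$$q_\infty-q_n\ge\frac{1-\delta/2}{1-\delta}\,\varepsilon-o(1).$$

(c) Take $c_0=c/2$ and $n=\lceil(c_0S/\varepsilon)^d\rceil$. Then $q_\infty-q_n\ge2\varepsilon-o(1)$. □

REMARK. The tolerance $\varepsilon$ is fixed before $d\to\infty$. Theorem 2.8 concerns the last large deviation and does not exclude that $R_n/n$ is close to $q_\infty$ at some earlier sample sizes.

## 3. Applications.

### 3.1. *Normal samples.*

Let $\xi$ be a standard normal variable and put
$$Q(b)=E\,\frac1{1+\exp(b/2+\sqrt b\,\xi)}=\frac{e^{-b/8}}2\,E\,\frac1{\cosh(\sqrt b\,\xi/2)},\qquad b\ge0.$$
The second form, obtained by shifting $\xi$, shows that $Q$ decreases strictly and continuously from $1/2$ to 0, and that $Q(b)=\frac12-\frac b8+O(b^2)$. For $0<\varepsilon<1/2$, define $b_\varepsilon$ by $Q(b_\varepsilon)=\frac12-\varepsilon$.

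**THEOREM 3.1.** *Let $f$ be the standard normal density, let the norm be Euclidean, and let $d\to\infty$. If $dn^{-2/d}\to b\in[0,\infty)$, then $R_n/n\to Q(b)$ in probability. For each $\varepsilon\in(0,1/2)$,*
$$N(\varepsilon)^{2/d}/d\to1/b_\varepsilon\quad\text{in probability}.$$

PROOF. Here $K$ is a ball of radius $(1+o(1))\sqrt d$, and $S=\sqrt{2/\pi}\,E|Z|\sim\sqrt{2d/\pi}$. So $\rho S$ is bounded. In the notation of Lemma 2.4,
$$F=\exp(-\rho\langle X,Z\rangle-\rho^2|Z|^2/2).$$
Since $|X|^2/d\to1$, the conditional law of $F$ given $X$ converges in probability to the law of $W=\exp(\sqrt b\,\xi-b/2)$. Hence $\beta_\theta\to0$ for a suitable fixed $\theta$.

Since $a=E[F|X]$ and $Ea=EW=1$, Fatou's lemma implies that $a\to1$ in $L^1$. That is, $\|g-f\|_1\to0$, and so $E|a'-F|\to0$ as well. Therefore $F/(a+a')$ converges in law to $W/(1+W)$. It is dominated by $F/a$, which is uniformly integrable because it has mean 1 and converges in law to $W$. By (2.4) and Lemma 2.4,
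$$q_n\to E[W/(1+W)]=Q(b).$$

As the sequence was arbitrary, $q_n-Q(dn^{-2/d})\to0$ uniformly while $dn^{-2/d}$ stays bounded. Both assertions now follow from Lemma 2.1 and the strict monotonicity of $Q$. □

Since $b_\varepsilon\sim8\varepsilon$ as $\varepsilon\to0$, the constant 8 in Theorem 2.8(b) cannot be lowered. The order $S/\sqrt\varepsilon$ in Theorem 2.8(a) is thus attained by normal samples, while Theorem 2.8(c) shows that the order $S/\varepsilon$ is attained by convex bodies.

### 3.2. *Convex bodies and the Mahalanobis distance.*

For the Euclidean norm, Cauchy's projection formula applied to the level sets of $f$ gives
$$S=E|Z_1|\int_0^\infty\operatorname{area}(\partial\{f>t\})\,dt,\qquad E|Z_1|\sim\frac{e^{H/d}}{\pi\sqrt e},\tag{3.1}$$
where $Z_1$ is a coordinate of $Z$.

For a uniform sample from a convex body of volume 1, Theorem 2.8 therefore says that $\varepsilon N(\varepsilon)^{1/d}$ is the surface area of the body, up to absolute factors. This is of order $\sqrt d$ for the ball and $d$ for the cube. After standardization, every log-concave law lies between these two.

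**THEOREM 3.2.** *Let $f$ be log-concave with covariance matrix $\Sigma$, and let the norm be proportional to $|\Sigma^{-1/2}x|$. For fixed $\varepsilon\in(0,\varepsilon_0)$, with probability tending to one as $d\to\infty$, uniformly in $f$,*
$$\Big(\frac{\sqrt d}{8\sqrt\varepsilon}\Big)^d\le N(\varepsilon)\le\Big(\frac{8d}\varepsilon\Big)^d.$$

PROOF. By Theorem 2.8 and Lemma 2.2(c), it suffices to show that $S\le8d$ for large $d$. We claim no novelty for this surface area estimate, but include a proof. We may assume that $EX=0$ and that $\Sigma$ is the identity.

The convex set $A=\{f\ge e^{-H-d}\}$ has probability at least $1-1/d$ by Lemma 1.1(b). A log-concave variable with mean 0 and variance 1 has density at most 1 and is positive with probability at least $1/e$ [see Lovász and Vempala (2007)]. Thus every half-space whose boundary is within distance $1/4$ of the origin has probability at least $1/e-1/4$. For $d\ge9$, it follows that $A$ contains the ball of radius $1/4$ about the origin.

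Put $f_s(y)=\inf_{|w|\le s}f(y+w)$. For $0<u<1$, log-concavity gives
$$f_{u/4}((1-u)x)\ge f(x)^{1-u}e^{-u(H+d)}.$$
Since $\int f^{1-u}\ge e^{uH}$ by Jensen's inequality, we get $\int f_{u/4}\ge(1-u)^de^{-ud}\ge1-2du$. Fatou's lemma, applied to the inner boundary layers of the level sets, bounds the integral in (3.1) by
$$\liminf_{s\downarrow0}s^{-1}\int(f-f_s)\le8d.$$
Finally, $e^{H/d}\le\sqrt{2\pi e}$, so $E|Z_1|\le1$ for large $d$. □

### 3.3. *Densities that are not log-concave.*

The strong law holds for all a.e. continuous densities. The superexponential lower bound does not extend to this class.

**THEOREM 3.3.** *For each $\varepsilon>0$ there are a.e. continuous densities on $\mathbf R^d$ such that, for the Euclidean norm, $P(N(\varepsilon)\le10^d)\to1$ as $d\to\infty$.*

PROOF. Let $q_m^\circ$ be the expected fraction of points in mutual pairs among $m$ uniform points on the unit sphere. Consider two caps of angular radius $\vartheta$ and probability $u$, whose centers are at angle $\vartheta$. If $w(u)$ is the probability of their union, then
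$$q^\circ_m=(m-1)\int_0^1(1-w(u))^{m-2}du.$$
Their intersection lies in a cap of radius $\vartheta'$, where $\cos\vartheta'=\cos\vartheta/\cos(\vartheta/2)$. For large $d$ and $u\le6^{-d}$ we have $\vartheta\le1/5$, and hence $\sin\vartheta'\le0.9\sin\vartheta$. In this range, $(2-0.9^{d-1})u\le w(u)\le2u$. Since $w(u)\ge u$ always, $q_m^\circ=\frac12+o(1)$ uniformly in $m\ge9^d$.

Let $q_m(s)$ be the corresponding expectation for the uniform density on the shell $\{1\le|x|\le1+s\}$, where $0<s<1$. It tends to $q_m^\circ$ as $s\downarrow0$, and to $q_\infty=\frac12+o(1)$ as $m\to\infty$. Call $m\ge9^d$ *bad* for $s$ if $|q_m(s)-\frac12|>\varepsilon/4$. For large $d$, each $s$ has only finitely many bad values, and all of them exceed any given bound once $s$ is small enough.

Fix an integer $k\ge4/\varepsilon$. Choose $s_1,\dots,s_k$ successively so that each bad value for $s_j$ exceeds four times each bad value for the earlier widths. Let $f$ give mass $1/k$ to each of $k$ shells with these widths, placed far apart.

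For $n\ge10^d$, with probability $1-o(1)$ each shell receives between $n/(2k)$ and $2n/k$ points. The nearest neighbor graph then splits over the shells, and at most one shell has a bad count. Thus
$$|q_n-\tfrac12|\le\varepsilon/4+1/k+o(1)\le\varepsilon/2+o(1)$$
uniformly in $n\ge10^d$. Lemma 2.1 completes the proof. □
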